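# Conditional Bayesian posteriors with one sparse regression: valid tests, attenuated credible intervals and an efficient repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Bayesian posterior of Wu, Narisetty and Yang (2023) regresses outcome residuals on treatment residuals, averaging over posterior draws from two separate regressions on $d\ge n$ controls. Its theory requires both regressions to have $o(\sqrt n/\log d)$ nonzero coefficients. We ask what survives when only one does.

With explicit spike-and-slab first stages and an unknown-variance last stage, the posterior probability of a sign is a p-value for conditional independence, up to an error $O(s\log d/\sqrt n)$ at levels at most $1/4$. It suffices that either variable follow an $s$-sparse Gaussian linear model with variance bounded above and below. The other variable and the control matrix are arbitrary.

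Credible intervals behave differently. Let the effect be fixed and nonzero, and let $\sqrt n\ll s\ll n$, with $s$ at most the rank of the controls. Even when the treatment regression is known, every prior with consistent fitted values and a stable noise variance has coverage tending to zero along some $s$-sparse parameters.

Inverting the test repairs this. Suppose both regressions are Gaussian and linear, the treatment signal is bounded, and the smaller and larger sparsities are $o(\sqrt n/\log d)$ and $o(n/\log d)$. On a bounded parameter range, the inverted set then agrees asymptotically with the oracle interval, for every control matrix and without sample splitting.

**MSC2020 subject classifications:** Primary 62J05; secondary 62F15.

**Keywords and phrases:** Conditional Bayesian posterior, double robustness, high dimensional linear model, isoperimetry, spike and slab.

## 1. Introduction

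### 1.1. Problem setting

Let $Y\in\mathbb R^n$ be an outcome, $X\in\mathbb R^n$ a treatment and $Z$ a fixed $n\times d$ matrix of controls. The reference model is

$$
Y=X\theta^*+Z\eta^*+\varepsilon,\qquad X=Z\gamma^*+\omega, \tag{1.1}
$$

with independent errors $\varepsilon\sim N(0,\sigma^2I)$ and $\omega\sim N(0,\sigma_1^2I)$. Let $s_1,s_2\ge1$ bound the numbers of nonzero entries of $\gamma^*$ and $\eta^*$. We take $d\ge n$, which can be arranged by appending zero columns.

Wu, Narisetty and Yang (2023) draw $\gamma$ from a Bayesian regression of $X$ on $Z$. Independently, they draw $\varphi$ from a Bayesian regression of $Y$ on $Z$. They then draw $\theta$ from the regression of $r_Y=Y-Z\varphi$ on $r_X=X-Z\gamma$. They prove a Bernstein–von Mises theorem when both first stages contract and $(s_1+s_2)\log d=o(\sqrt n)$.

An analyst rarely has equal reason to trust both regressions. This paper asks which conclusions of the procedure remain correct when only one of them is that sparse. The other may be dense or misspecified, and its posterior need not concentrate.

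### 1.2. Existing approaches with one sparse regression

The closest work is Shah and Bühlmann (2023). They test conditional independence with the correlation of two square-root Lasso residuals, and invert the test to obtain confidence sets. Their test is asymptotically valid if either regression is sparse and is estimated well in $\ell_1$ norm, which they obtain from a compatibility condition on the design. Related tests are due to Zhu and Bradic (2018) and Dukes and Vansteelandt (2019). Javanmard and Montanari (2018) and Bellec and Zhang (2022) obtain efficient inference under conditions on the smaller sparsity, for Gaussian designs with well-conditioned covariance.

On the Bayesian side, Yang (2019) and Castillo et al. (2024) prove normal limits for a sparse outcome model under design conditions. Antonelli, Papadogeorgou and Dominici (2022) and Ding and Guo (2023) combine posterior draws of nuisance parameters with doubly robust statistics.

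Averaging over draws raises a difficulty that plug-in methods avoid. An average of valid p-values can fall below $\alpha$ with probability $2\alpha$ (Rüschendorf, 1982; Meng, 1994; Vovk and Wang, 2020).

### 1.3. Why tests and intervals differ

The following calculation serves only as motivation. Suppose $\gamma^*=0$ is known, and the outcome stage puts a flat prior on a known $s$-dimensional space $V$ containing $Z\eta^*$. The conditional posterior is then centred near

$$
\frac{\langle\omega,(I-P_V)Y\rangle}{\|\omega\|^2}\approx\theta^*\Big(1-\frac sn\Big)+\frac{\langle\omega,(I-P_V)\varepsilon\rangle}{\|\omega\|^2}.
$$

The outcome stage does not see $X$, so it fits part of $\theta^*\omega$ as though it were signal. The resulting bias exceeds the standard error when $s\gg\sqrt n$. This order is familiar from two-step least squares (Cattaneo, Jansson and Ma, 2019). The bias vanishes, however, when $\theta^*=0$.

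### 1.4. Our contributions

1. If one regression is known and has Gaussian noise, the posterior sign probability is a finite-sample p-value at every level below $1/2$, whatever the other first stage does (Theorem 1). Spherical isoperimetry removes the factor two.
2. With spike-and-slab first stages, the same holds at levels up to $1/4$, with error $O(s\log d/\sqrt n)$, if either regression is $s$-sparse and Gaussian. No condition is placed on $Z$ or on the other variable (Theorem 2).
3. The attenuation in Section 1.3 cannot be removed by choosing another prior, as long as the outcome posterior is consistent in the sense of Theorem 3.
4. Inverting the test gives a confidence set that is valid under either sparse model (Corollary 1). Under (1.1), with bounded parameters, it is asymptotically the oracle interval when $\min(s_1,s_2)\log d=o(\sqrt n)$ and $\max(s_1,s_2)\log d=o(n)$ (Theorem 4).

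Section 2 gives the methodology and results, Section 3 contains the proofs, and Section 4 discusses limitations.

## 2. Methodology and results

### 2.1. Methodology

**Last stage.** Wu, Narisetty and Yang treat the last-stage variance as given. We integrate it out under the conjugate prior $\pi(\theta,\sigma^2)\propto\sigma^{-2}e^{-(1+\theta^2)/(2\sigma^2)}$, which gives

$$
\pi(\theta\mid r_X,r_Y)\propto\big(1+\theta^2+\|r_Y-\theta r_X\|^2\big)^{-n/2}. \tag{2.1}
$$

The conditional Bayesian posterior $\Pi(\cdot\mid X,Y)$ is the average of (2.1) over independent first-stage draws. Put

$$
\rho=\frac{\langle r_X,r_Y\rangle}{\sqrt{(1+\|r_X\|^2)(1+\|r_Y\|^2)}}.
$$

Completing the square shows that (2.1) is a Student law with $n-1$ degrees of freedom. Its location is $\langle r_X,r_Y\rangle/(1+\|r_X\|^2)$, and the ratio of its location to its scale is $\sqrt{n-1}\,\rho/\sqrt{1-\rho^2}$.

Let $G$ be the distribution function of one coordinate of a uniform point on the unit sphere in $\mathbb R^n$. The posterior sign probability is therefore

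$$
p(X,Y):=\Pi(\theta\le0\mid X,Y)=E\{G(-\rho)\mid X,Y\}. \tag{2.2}
$$

**First stages.** For $S\subset\{1,\dots,d\}$, let $V_S$ be the span of the corresponding columns of $Z$ and $P_S$ the projection onto it. To regress a vector $y$ on $Z$, we use the following improper spike-and-slab prior:

- the model $S$ has weight $d^{-10|S|}$;
- the variance $\tau^2$ has density proportional to $\tau^{-2}e^{-1/(2\tau^2)}$;
- the mean vector has constant density $(2\pi\tau^2)^{-\dim V_S/2}$ on $V_S$.

Write $Q_S=1+\|(I-P_S)y\|^2$. The posterior is proper, and a draw of the residual $r$ is generated by

$$
\Pi(S\mid y)\propto d^{-10|S|}Q_S^{-n/2},\qquad \tau^2=Q_S/\chi_n^2,\qquad r=(I-P_S)y-\tau P_S\xi, \tag{2.3}
$$

where $\chi^2_n$ and $\xi\sim N(0,I)$ are independent. Neither the sparsity nor the noise level is an input, and the model size is not capped.

**Inversion.** Following Shah and Bühlmann (2023), define

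$$
\mathcal C_\alpha=\{t:\ \alpha/2<p(X,Y-tX)<1-\alpha/2\}. \tag{2.4}
$$

Thus $t$ is retained when the equal-tailed credible interval computed from $(X,Y-tX)$ contains zero.

### 2.2. Theoretical results

Fix $M\ge1$. The constants $c,C>0$ depend only on $M$, and also on $\alpha$ in the proof of Theorem 4. We take $n$ larger than such a constant. Since $Z$ is fixed, independence always means independence given $Z$.

**Theorem 1 (One regression known).** *Let $X=Z\gamma^*+\omega$ with $\omega\sim N(0,\sigma_1^2I)$, and let $Y$ be any random vector independent of $X$. Let the treatment stage be the point mass at $\gamma^*$. Let the outcome stage be any probability distribution depending on $(Y,Z)$. Then, for $0<\alpha<1/2$,*

$$
P\{p(X,Y)\le\alpha\}\le\alpha,\qquad P\{p(X,Y)\ge1-\alpha\}\le\alpha.
$$

*The same holds with the roles of $X$ and $Y$ exchanged.*

To treat unknown regressions, we say that a vector $y$ satisfies **Condition G($s$)**, for $s\ge1$, if

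$$
y=Z\beta+e,\qquad\|\beta\|_0\le s,\qquad e\sim N(0,\tau_*^2I),\qquad M^{-1}\le\tau_*^2\le M.
$$

**Theorem 2 (Double robustness).** *Use (2.3) for both first stages. Suppose $X$ and $Y$ are independent and at least one satisfies G($s$). For every $Z$ and $0<\alpha\le1/4$,*

$$
\max\big[P\{p(X,Y)\le\alpha\},\ P\{p(X,Y)\ge1-\alpha\}\big]\le\alpha+C\,\frac{s\log d}{\sqrt n}.
$$

Applying Theorem 2 to $(X,Y-\theta^*X)$ gives the following.

**Corollary 1.** *Use (2.3) for both first stages. Suppose $X$ and $Y-\theta^*X$ are independent and at least one satisfies G($s$). For every $Z$ and $0<\alpha\le1/2$,*

$$
P(\theta^*\in\mathcal C_\alpha)\ge1-\alpha-Cs\log d/\sqrt n.
$$

One case is a sparse Gaussian outcome model with an arbitrary treatment, which may be binary or deterministic. The other is a sparse Gaussian treatment model, with arbitrary outcome errors independent of $X$ and an arbitrary effect of $Z$ on $Y$.

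The credible intervals themselves have no such guarantee. In the next theorem, stochastic orders refer to the joint law of the data and one posterior draw.

**Theorem 3 (Attenuation under every consistent prior).** *In (1.1), let $\gamma^*=0$ and $\sigma=\sigma_1=1$, and fix $\theta^*\ne0$. Let the treatment stage be the point mass at $0$. Suppose $s/\sqrt n\to\infty$, $s/n\to0$ and $s\le\operatorname{rank}Z$, and put*

$$
\mathcal H_n=\{\eta:\|\eta\|_0\le s,\ \|Z\eta\|^2\le2n\}.
$$

*Let the outcome stage be the posterior in the model $Y\sim N(Z\varphi,\sigma_2^2I)$ under any prior on $(\varphi,\sigma_2^2)$ that yields a proper posterior. The prior may depend on $n$ and $Z$. Assume that, uniformly over $\eta^*\in\mathcal H_n$,*

$$
\|Z(\varphi-\eta^*)\|^2=o_P(n),\qquad\sigma_2^2+\sigma_2^{-2}=O_P(1). \tag{2.5}
$$

*Then there is a sequence $\eta_n^*\in\mathcal H_n$ along which*

$$
\Pi\Big(\frac\theta{\theta^*}\le1-\frac s{2n}\ \Big|\ X,Y\Big)\to1\quad\text{in probability.}
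$$

*In particular, equal-tailed credible intervals of any fixed level have coverage tending to zero. The result holds both for (2.1) and for the known-variance last stage with a flat prior on $\theta$.*

**Remark 1.** By Lemma 3 below, the posterior (2.3) satisfies (2.5) when $s\log d=o(n)$. Knowing $\gamma^*$ is the limiting case of the unlabeled data considered in Remark 1 of Wu, Narisetty and Yang. So even in that limit, among posteriors satisfying (2.5), their condition on $s_2$ can be relaxed by at most a factor of order $\log d$.

Our last result compares $\mathcal C_\alpha$ with the interval given by the Gaussian limit in their Theorem 1:

$$
\mathcal I_\alpha=\Big[\hat\theta\pm z_{1-\alpha/2}\frac\sigma{\|\omega\|}\Big],\qquad\hat\theta=\theta^*+\frac{\langle\omega,\varepsilon\rangle}{\|\omega\|^2}.
$$

**Theorem 4 (Efficiency).** *Assume (1.1), with $\sigma^2,\sigma_1^2\in[M^{-1},M]$, $|\theta^*|\le M$ and $\|Z\gamma^*\|^2\le Mn$. Use (2.3) for both first stages, and fix $\alpha\in(0,1)$. If*

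$$
\min(s_1,s_2)\log d=o(\sqrt n),\qquad\max(s_1,s_2)\log d=o(n), \tag{2.6}
$$

*then, for every sequence of control matrices,*

$$
\sqrt n\;E\,\operatorname{Leb}\big\{(\mathcal C_\alpha\,\triangle\,\mathcal I_\alpha)\cap[-M,M]\big\}\to0.
$$

### 2.3. Comparison with existing results

For a scalar treatment, Theorem 4 recovers the limiting interval of Wu, Narisetty and Yang while allowing either sparsity to be almost linear in $n$. The order $\sqrt n$ in (2.6) cannot be increased in general. For Gaussian designs with unknown covariance and sparsity at most $d^{\kappa}$, $\kappa<1/2$, root-$n$ length requires $\min(s_1,s_2)\log d=O(\sqrt n)$ (Cai and Guo, 2017; Javanmard and Montanari, 2018).

Relative to the frequentist results in Section 1.2, the gain is that all conditions on $Z$ are removed. Columns may be duplicated or nearly collinear, and the nuisance vectors need not be identifiable. The reason is Lemma 2, which replaces the Lasso stationarity conditions by an orthogonality property of posterior draws that holds for every data vector. The frequentist methods retain the advantage of running in polynomial time, and Shah and Bühlmann also allow non-Gaussian errors in the correctly specified regression.

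## 3. Technical proofs

The density of $G$ is $g(t)=c_n(1-t^2)^{(n-3)/2}$ on $[-1,1]$. It satisfies $g(t)\le C\sqrt n\,e^{-(n-3)t^2/2}$, so

$$
\sup_t g(t)\le C\sqrt n,\qquad\sup_t|t|g(t)\le C,\qquad G(-z/\sqrt n)\le Ce^{-cz^2}\quad(z\ge0). \tag{3.1}
$$

Also $G(z/\sqrt n)\to\Phi(z)$ uniformly in $z$. Standard Gaussian and chi-squared tail bounds are used without comment.

### 3.1. Proof for Theorem 1

We use Lévy's isoperimetric inequality (see Ledoux, 2001, Chapter 2). It states that if a Borel subset of the sphere has uniform probability at least $1/2$, then its closed geodesic $\psi$-neighbourhood has probability at least $G(\sin\psi)$, for $0\le\psi\le\pi/2$. Comparing a gradient with the isoperimetric profile, as we do below, is an idea of Bakry and Ledoux (1996) and Bobkov (1997).

**Lemma 1.** *Let $x$ be uniform on the unit sphere and $\mu$ a probability measure on the open unit ball. Put $F(x)=\int G(\langle x,u\rangle)\,\mu(du)$. Then $P\{F(x)\le\alpha\}\le\alpha$ for $0<\alpha<1/2$.*

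*Proof.* Define $H(\psi)=G(\sin\psi)$ on $[-\pi/2,\pi/2]$, and $J=H'\circ H^{-1}$. Since $H'(\psi)=c_n\cos^{n-2}\psi$, we have $J'(H(\psi))=-(n-2)\tan\psi$. Hence $J$ is concave. Moreover $J(G(t))=g(t)\sqrt{1-t^2}$.

Along a unit-speed great circle, the function $w=\langle x,u\rangle$ satisfies $w^2+\dot w^2\le\|u\|^2\le1$. Therefore $|g(w)\dot w|\le J(G(w))$, and Jensen's inequality gives

$$
|\dot F|\le\int J\{G(\langle x,u\rangle)\}\,\mu(du)\le J(F).
$$

Since $0<F<1$, the function $f=H^{-1}\circ F$ is 1-Lipschitz for geodesic distance. It is also odd, because $F(-x)=1-F(x)$. Thus $\{f\ge0\}$ has probability at least $1/2$.

Let $H(-\psi_\alpha)=\alpha$. For $0\le\psi<\psi_\alpha$, the set $\{F\le\alpha\}=\{f\le-\psi_\alpha\}$ is disjoint from the $\psi$-neighbourhood of $\{f\ge0\}$. Its probability is therefore at most $1-H(\psi)$. Let $\psi\uparrow\psi_\alpha$. ∎

To prove Theorem 1, condition on $Y$ and $\|\omega\|$. Then $x=\omega/\|\omega\|$ is uniform, and

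$$
\rho=\langle x,u\rangle,\qquad u=\frac{\|\omega\|\,r_Y}{\sqrt{(1+\|\omega\|^2)(1+\|r_Y\|^2)}}.
$$

The law $\mu$ of $u$ under the outcome stage does not depend on $x$. By (2.2), $p=F(-x)$ and $1-p=F(x)$, so Lemma 1 gives both bounds. The final assertion follows because $\rho$ is symmetric in the two residuals. ∎

### 3.2. Proof for Theorem 2

**Lemma 2 (Orthogonality for arbitrary data).** *Fix any $y\in\mathbb R^n$, any set $T$ of columns and $1\le\ell\le n/16$. Under (2.3), with posterior probability at least $1-e^{-\ell}$,*

$$
D_S:=Q_S-Q_{S\cup T}\le2(11|T|\log d+\ell)\,Q_S/n. \tag{3.2}
$$

*For each fixed unit vector $v\in V_T$, with posterior probability at least $1-4e^{-\ell}$,*

$$
|\langle v,r\rangle|\le C\sqrt{\frac{|T|\log d+\ell}{n}}\,\sqrt{1+\|r\|^2}. \tag{3.3}
$$

*Proof.* We have

$$
\frac{\Pi(S\cup T\mid y)}{\Pi(S\mid y)}\ge d^{-10|T|}(1-D_S/Q_S)^{-n/2}\ge d^{-10|T|}e^{nD_S/(2Q_S)}.
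$$

If $S$ violates (3.2), then $\Pi(S\mid y)\le d^{-|T|}e^{-\ell}\,\Pi(S\cup T\mid y)$. The map $S\mapsto S\cup T$ is at most $2^{|T|}$-to-one, so summing over such $S$ proves the first claim.

Since $v\in V_{S\cup T}$,

$$
|\langle v,(I-P_S)y\rangle|=|\langle v,(P_{S\cup T}-P_S)y\rangle|\le\sqrt{D_S}.
$$

Outside an event of probability $3e^{-\ell}$, we also have $\tau^2\le2Q_S/n$ and $|\langle v,P_S\xi\rangle|\le\sqrt{2\ell}$. Finally, $Q_S\le1+\|r\|^2$, because the two terms of $r$ in (2.3) are orthogonal. These bounds give (3.3). ∎

The next lemma is a variant of the design-free prediction bounds for exponential weights (Leung and Barron, 2006; Giraud, 2008). We include a proof for the present prior.

**Lemma 3 (Contraction).** *Let $y=Z\beta+e$ satisfy G($s$), let $S^*$ be the support of $\beta$, and suppose $s\log d\le k\le n/50$. With probability at least $1-Ce^{-k}$, the posterior (2.3) gives probability at least $1-Ce^{-k}$ to*

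$$
|S\cup S^*|\log d\le22k,\qquad\|r-e\|^2\le Ck,\qquad\|e\|^2-Ck\le Q_S\le Cn.
$$

*Moreover, $r-e\in V_{S\cup S^*}$ always.*

*Proof.* The last statement is immediate from (2.3). For a set $U$ with $j=\dim V_U\in[1,n/2]$, put $B_U=\|(I-P_U)e\|^2/\|e\|^2$. This variable has law $\mathrm{Beta}((n-j)/2,j/2)$. Lemma 2.2 of Dasgupta and Gupta (2003) gives, for $0<b<(n-j)/n$,

$$
P(B_U\le b)\le\Big(\frac{bn}{n-j}\Big)^{(n-j)/2}\Big(\frac{(1-b)n}{j}\Big)^{j/2}\le\Big(\frac{\mathrm en}{j}\Big)^{j/2}b^{(n-j)/2}.
$$

The final bound is trivial for larger $b\le1$, and it is at most $d^{|U|}b^{n/4}$. A union bound now shows that, with probability at least $1-Ce^{-k}$, we have $\|e\|^2\le2Mn$ and

$$
B_U^{-n/2}\le d^{8|U|}e^{2k}\quad\text{whenever }\dim V_U\le n/2. \tag{3.4}
$$

Work on this event, and for each $S$ put $U=S\cup S^*$. We have $Q_{S^*}\le1+\|e\|^2$ and $Q_S\ge Q_U=1+B_U\|e\|^2$. Hence

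$$
(Q_{S^*}/Q_S)^{n/2}\le d^{8|U|}e^{2k}.
$$

When $\dim V_U\le n/2$, this follows from (3.4). Otherwise $|U|>n/2$, and it follows from $1+2Mn\le d^8$. Comparing $S$ with $S^*$ therefore gives $\Pi(S\mid y)\le d^{-2|S|}e^{20k}$. Summing over sets yields

$$
\Pi(|S|\log d>21k\mid y)\le2e^{-k}.
$$

Suppose now that $|S|\log d\le21k$. Then $|U|\log d\le22k$ and $|U|\le n/2$, so (3.4) gives

$$
\|P_Ue\|^2\le-\|e\|^2\log B_U\le Ck.
$$

By (3.2) with $T=S^*$ and $\ell=k$, we have $D_S\le24kQ_S/n\le Q_S/2$ outside posterior probability $e^{-k}$. Consequently

$$
\|e\|^2-Ck\le Q_U\le Q_S\le2Q_U\le Cn,\qquad D_S\le Ck.
$$

Since $P_Uy=Z\beta+P_Ue$,

$$
\|r-e\|\le\|P_Ue\|+\sqrt{D_S}+\tau\|P_S\xi\|.
$$

The last term is at most $C\sqrt k$ outside posterior probability $Ce^{-k}$. ∎

We now prove Theorem 2. By symmetry, let $X=Z\gamma^*+\omega$ satisfy G($s$), and condition on $Y$. Put $k=s\log d$. We may assume $k\le c\sqrt n$ for a small $c$, since otherwise the bound is trivial. Write

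$$
a=\omega-r_X,\qquad u=\frac{r_Y}{\sqrt{1+\|r_Y\|^2}},\qquad x=\frac\omega{\|\omega\|},\qquad N=\sqrt{1+\|r_X\|^2}.
$$

Work on the event of Lemma 3, intersected with $\{\|\omega\|^2\ge n/(2M)\}$. This event has probability at least $1-Ce^{-k}$. Outside posterior probability $Ce^{-k}$, we have $\|a\|\le C\sqrt k$ and $a\in V_T$ for some $T$ with $|T|\log d\le22k$.

Given the data, the two draws are independent. We may therefore condition on the treatment draw and apply (3.3) to the outcome draw, with $v=a/\|a\|$ and $\ell=k$. Outside posterior probability $Ce^{-k}$, this gives

$$
|\langle a,u\rangle|\le Ck/\sqrt n.
$$

Moreover $\big|N-\|\omega\|\big|\le1+\|a\|$. Hence

$$
\rho=\kappa\langle x,u\rangle-\frac{\langle a,u\rangle}N,\qquad\kappa=\frac{\|\omega\|}N,\qquad|\kappa-1|\le C\sqrt{k/n},\qquad\frac{|\langle a,u\rangle|}N\le\frac{Ck}n.
$$

By (3.1), $|G(-\rho)-G(-\langle x,u\rangle)|\le Ck/\sqrt n$.

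Let $F$ be as in Lemma 1, with $\mu$ the posterior law of $u$. This law depends only on $Y$. Averaging over draws and using $e^{-k}\le1/n$, we obtain

$$
|p(X,Y)-F(-x)|\le\delta:=Ck/\sqrt n
$$

with probability at least $1-C/n$. Our choice of $c$ ensures $\delta<1/4$. Applying Lemma 1 at level $\alpha+\delta$ to $F(-x)$ and to $F(x)=1-F(-x)$ finishes the proof. ∎

### 3.3. Proof for Theorem 3

Let $V$ be the span of $s$ linearly independent columns of $Z$. Randomize $\eta^*$ on these columns so that

$$
m:=Z\eta^*\sim N\big(0,(n/s)P_V\big).
$$

Then $\eta^*\in\mathcal H_n$ with probability tending to one, so (2.5) holds under the mixture. Put

$$
\nu=\theta^*X+\varepsilon,\qquad\tau^2=1+\theta^{*2},\qquad b=Z\varphi-m.
$$

Thus $Y=m+\nu$, $r_Y=\nu-b$ and $\|b\|=o_P(\sqrt n)$. We first show that

$$
\langle\nu,b\rangle\ge\tau^2s\,\{1-o_P(1)\}. \tag{3.5}
$$

*Step 1: the component in $V$.* We have

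$$
\langle P_V\nu,b\rangle=\|P_V\nu\|^2-\langle P_V\nu,P_Vr_Y\rangle,\qquad\|P_Vr_Y\|\le\|P_V\nu\|+\|b\|=o_P(\sqrt n).
$$

Given $Y$ and the draw, $P_V\nu$ has law $N(\lambda P_VY,\tau^2(1-\lambda)P_V)$, where $\lambda=\tau^2/(\tau^2+n/s)=O(s/n)$. Since $\|P_VY\|=O_P(\sqrt n)$,

$$
\langle P_V\nu,P_Vr_Y\rangle=O_P\big(\lambda\|P_VY\|\,\|P_Vr_Y\|+\|P_Vr_Y\|\big)=o_P(s).
$$

Therefore $\langle P_V\nu,b\rangle=\tau^2s\{1+o_P(1)\}$.

*Step 2: the component in $V^\perp$.* Let $W=(I-P_V)\nu$. Draw $W'$ uniformly from the sphere of radius $\|W\|$ in $V^\perp$, and set $Y'=P_VY+W'$. Let $(\varphi',\sigma_2')$ be a fresh posterior draw given $Y'$, and put $b'=Z\varphi'-m$. Given $\mathcal F=\sigma(m,P_VY,\|W\|)$, the primed and unprimed quantities are independent and identically distributed.

Because $\|Y'\|=\|Y\|$ and $m\in V$, the working likelihood ratio of $Y'$ to $Y$ at $(\varphi,\sigma_2)$ is $\exp(\langle W'-W,b\rangle/\sigma_2^2)$. Its posterior mean given $Y$ is the ratio of the marginal likelihoods of $Y'$ and $Y$. The corresponding primed expression has the reciprocal mean. Writing $A=\langle W,b\rangle/\sigma_2^2$ and $A'=\langle W',b'\rangle/\sigma_2'^2$, we obtain

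$$
E\exp\Big\{\frac{\langle W',b\rangle}{\sigma_2^2}+\frac{\langle W,b'\rangle}{\sigma_2'^2}-A-A'\Big\}=1. \tag{3.6}
$$

Given the unprimed quantities, $\langle W',b\rangle$ is centred, with variance at most $\|W\|^2\|b\|^2/(n-s)=o_P(n)$. By (2.5) and symmetry, both cross terms in (3.6) are $o_P(\sqrt n)$. Markov's inequality then gives $P(A+A'<-\sqrt n)\to0$. By conditional independence,

$$
P(A<-\sqrt n)^2\le E\{P(A<-\sqrt n\mid\mathcal F)^2\}=P(A<-\sqrt n,\ A'<-\sqrt n)\to0.
$$

Hence $\langle W,b\rangle\ge-O_P(\sqrt n)=-o_P(s)$. Together with Step 1, this proves (3.5).

*Step 3: the last stage.* For either last stage in the theorem, a draw satisfies

$$
\theta=\frac{\langle X,r_Y\rangle}{\|X\|^2}+O_P(n^{-1/2})=\theta^*-\frac{\langle X,b\rangle}{\|X\|^2}+O_P(n^{-1/2}).
$$

Write $X=\theta^*\nu/\tau^2+\zeta$, where $\zeta\sim N(0,\tau^{-2}I)$ is independent of $(m,\nu,b)$. Then $\langle\zeta,b\rangle=o_P(\sqrt n)$, and (3.5) yields

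$$
\frac\theta{\theta^*}=1-\frac{\langle\nu,b\rangle}{\tau^2\|X\|^2}+O_P(n^{-1/2})\le1-\frac sn\{1-o_P(1)\}.
$$

So the event $\{\theta/\theta^*\le1-s/(2n)\}$ has joint probability tending to one under the mixture. The same is then true along some sequence in $\mathcal H_n$. Along that sequence, its posterior probability tends to one in probability. ∎

### 3.4. Proof for Theorem 4

Put $k_i=s_i\log d$, $k_-=\min(k_1,k_2)$ and $k_+=\max(k_1,k_2)$. Probabilities refer to the joint law of the data and the draws.

*Step 1: an expansion under the null.* Let $y=Z\eta^*+e$, with $e\sim N(0,\sigma^2I)$ independent of $X$. For $1\le\ell\le n/100$, we claim that with probability at least $1-Ce^{-\ell}$,

$$
\begin{gathered}
|\langle r_X,r_y\rangle-\langle\omega,e\rangle|\le C\big(k_-+\ell+\sqrt{k_+\ell}\big),\\
\|r_X-\omega\|+\|r_y-e\|\le C\sqrt{k_++\ell},\qquad\|r_X\|+\|r_y\|\le C\sqrt n.
\end{gathered} \tag{3.7}
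$$

The second line follows from Lemma 3 with $k=k_i+\ell$. For the first line, assume $k_1\le k_2$; the other case is symmetric. With $a=\omega-r_X$ and $b=e-r_y$,

$$
\langle r_X,r_y\rangle-\langle\omega,e\rangle=-\langle a,r_y\rangle-\langle\omega,b\rangle.
$$

Lemmas 2 and 3, applied as in Section 3.2, give $|\langle a,r_y\rangle|\le C(k_1+\ell)$. Since $b$ is independent of $\omega$, we also have $|\langle\omega,b\rangle|\le C\|b\|\sqrt\ell$. Each bound fails with probability at most $Ce^{-\ell}$, which proves the claim.

*Step 2: change of measure.* For $t\in[-M,M]$, put

$$
y=Y-tX,\qquad\Delta=\theta^*-t,\qquad h=\sqrt n|\Delta|,\qquad e=y-Z\eta^*=\varepsilon+\Delta X.
$$

Given $X$, the likelihood ratio of this law of $y$ to the law in Step 1 has second moment $\exp(\Delta^2\|X\|^2/\sigma^2)$ under the latter. Also $\|X\|^2\le Cn$ outside probability $e^{-cn}$. By Cauchy–Schwarz, there is a constant $C_1$ such that (3.7) now fails with probability at most

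$$
Ce^{-\ell/2+C_1h^2}+e^{-cn}. \tag{3.8}
$$

*Step 3: local values of $t$.* Fix $\sqrt n\Delta$. Choose $\ell\to\infty$ so slowly that $\ell=o(\sqrt n)$ and $k_+\ell=o(n)$. Since $\langle\omega,Z\gamma^*\rangle=O_P(\sqrt n)$, equations (3.7) and (3.8) give

$$
\langle r_X,r_y\rangle=\langle\omega,\varepsilon\rangle+\Delta\|\omega\|^2+o_P(\sqrt n).
$$

They also give $\|r_X\|/\|\omega\|\to1$ and $\|r_y\|/(\sigma\sqrt n)\to1$ in probability. Thus $\sqrt n\rho=(\hat\theta-t)\|\omega\|/\sigma+o_P(1)$. As $G$ is bounded, averaging over draws yields

$$
p(X,Y-tX)=\Phi\{(t-\hat\theta)\|\omega\|/\sigma\}+o_P(1).
$$

Given $\omega$, the argument of $\Phi$ is normal with variance one. Hence $P(t\in\mathcal C_\alpha\triangle\mathcal I_\alpha)\to0$.

*Step 4: distant values of $t$.* First let $1\le h\le c_1\sqrt n$, for a small constant $c_1$, and take $\ell=2(C_1+1)h^2$. Outside probability $Ce^{-ch^2}+Ce^{-cn}$, the bounds (3.7) hold together with

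$$
\langle\omega,X\rangle\ge\frac n{2M},\qquad|\langle\omega,\varepsilon\rangle|\le\frac{h\sqrt n}{8M}.
$$

The remainder in the first line of (3.7) is at most $C(k_-+h^2+h\sqrt{k_+})$. By (2.6), this is at most $h\sqrt n/(8M)$ for small $c_1$ and large $n$. Therefore $\operatorname{sign}(\Delta)\rho\ge ch/\sqrt n$.

Next let $c_1\le|\Delta|\le2M$. Then

$$
y=Z(\eta^*+\Delta\gamma^*)+(\varepsilon+\Delta\omega)
$$

satisfies G($s_1+s_2$), with a larger constant in place of $M$. Apply Lemma 3 separately to $X$ and $y$, with $k=k_1+k_2+\sqrt n=o(n)$. Outside probability $Ce^{-c\sqrt n}$, both residual norms are at most $C\sqrt n$, and

$$
\operatorname{sign}(\Delta)\langle r_X,r_y\rangle=\operatorname{sign}(\Delta)\langle\omega,\varepsilon+\Delta\omega\rangle+o(n)\ge cn.
$$

Thus $\operatorname{sign}(\Delta)\rho\ge c$.

In both ranges, (2.2) and (3.1) give

$$
E\min\{p(X,Y-tX),\,1-p(X,Y-tX)\}\le C\big(e^{-ch^2}+e^{-c\sqrt n}\big).
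$$

By Markov's inequality, $P(t\in\mathcal C_\alpha)$ satisfies a bound of the same form. So does $P(t\in\mathcal I_\alpha)$, directly from the definition of $\mathcal I_\alpha$.

Finally, by Fubini's theorem, the quantity in Theorem 4 equals

$$
\sqrt n\int_{-M}^MP(t\in\mathcal C_\alpha\triangle\mathcal I_\alpha)\,dt.
$$

Change variables to $\sqrt n(t-\theta^*)$. Step 3 gives pointwise convergence to zero. Step 4 gives an integrable bound, up to a term whose integral is $O(\sqrt n\,e^{-c\sqrt n})$. Dominated convergence completes the proof. ∎

## 4. Discussion

Fitting the outcome stage without the treatment has two opposite effects. Under the null it makes the two first stages independent, so one sparse Gaussian regression is enough for a valid test. Away from the null it lets the outcome stage absorb treatment variation, and no prior satisfying (2.5) prevents this. The set (2.4) evaluates the posterior only at null hypotheses, which keeps the first effect and avoids the second.

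Some restrictions remain. The correctly specified regression has homoscedastic Gaussian errors. Theorems 1 and 3 cover general priors, but Theorems 2 and 4 are proved only for (2.3), and we give no polynomial-time sampler for it. The set $\mathcal C_\alpha$ need not be an interval, and its size is controlled only under the assumptions of Theorem 4. Extending Theorem 2 to the horseshoe prior would require a counterpart of Lemma 2, which we leave open.
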